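\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{natbib}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\newcommand{\vote}{\operatorname{vote}}
\newcommand{\rd}[1]{\lfloor #1\rfloor}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\newtheorem{lemma}{Lemma}

\title{Learning $k$ Boxes Online Takes $\Theta(k\min\{k,d\})$ Boxes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A set of $k$ rules over $d$ ordered features is a union of $k$ axis-parallel boxes in $\{1,\dots,n\}^d$. For fixed $k$ and $d$, such a target can be learned online with $O(\log n)$ mistakes, but the hypotheses of known learners can be far larger than the target. We determine how many boxes the hypotheses need: $\Theta(k\min\{k,d\})$. When $d\ge 2k$ we find the exact number. It is the length of the shortest word that contains every permutation of $k$ letters as a subsequence. Thus $2,3,4,5$ boxes take $3,7,12,19$ boxes to learn, and with one box fewer every learner makes $\Omega(n)$ mistakes. We also give a learner that uses $O(kd\log(2kd))$ boxes and runs in polynomial time for constant $d$. Hypotheses of this size were previously obtained with the help of membership queries.
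\end{abstract}

\section{Introduction}

A model that is corrected while in use should be readable after every correction. Rule sets are a standard readable model. A rule confines each feature to a range, so a set of $k$ rules is a union of $k$ axis-parallel boxes, and the number of rules measures the effort of reading it. Suppose that the true labels are given by $k$ rules. How many rules must a learner display if it is to converge after few corrections?

With independent samples and unlimited computation the answer is $k$, since any consistent rule set of that size generalizes. We consider the online model of \citet{angluin88} and \citet{littlestone88}. The learner displays a hypothesis, an adversary points to a mistake in it, and this repeats until no mistake is left. If each of the $d$ features takes $n$ values, an unrestricted learner needs $\Theta(\log n)$ corrections for fixed $k$ and $d$.

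Keeping this rate with few boxes is an old problem. \citet{maass94} raised it for two rectangles in the plane. For general $k$ and $d$, the known bounds on the number of boxes grow with $n$, are exponential in $d$, or rely on membership queries. \citet{hanneke21} asked how far from the target class the hypotheses of a good online learner have to be. We answer this question for unions of boxes.

\begin{theorem}[main theorem, informal]
The least number of boxes with which unions of $k$ boxes in $d$ dimensions can be learned with $O(\log n)$ mistakes is $\Theta(k\min\{k,d\})$. For $d\ge 2k$ it equals $S(k)$, the length of the shortest word containing all permutations of $k$ letters as subsequences, and $S(k)-1$ boxes force $\Omega(n)$ mistakes.
\end{theorem}

A learner makes progress if its hypothesis agrees with the remaining candidate targets wherever they are nearly unanimous. To find such a hypothesis, we replace the domain by a coarse grid whose size depends only on $k$ and $d$. On this grid we select a sequence of candidates along which every face of every box moves in one direction. Each of the $k$ moving boxes then covers a given point during one interval of time, and a nearly unanimous point is passed from box to box in some order. The hypothesis consists of snapshots of the moving boxes. It catches all these points when the schedule of snapshots contains every possible order. For the lower bound we construct targets for which every order occurs.

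\subsection*{Summary of Contribution}
\begin{itemize}
\item \textbf{Exact threshold:} In every dimension, $S(k)=(1-o(1))k^2$ boxes suffice for $O(\log n)$ mistakes. For $d\ge 2k$ no smaller number does.
\item \textbf{All or nothing:} For $d\ge 2k$, a learner below the threshold makes $\Omega(n^{\max\{1,\,d/(4k^3)\}})$ mistakes. For fixed $k$ this is a fixed power of the size of the whole domain.
\item \textbf{Low dimension:} $(d+1)k$ boxes also suffice. The smaller of our two upper bounds is optimal up to an absolute constant for all $k$ and $d$.
\item \textbf{Running time:} For constant $d$, a deterministic learner with $O(k\log(2k))$ boxes runs in time polynomial in $k$ and $\log n$.
\end{itemize}
The learners at the threshold can tolerate false counterexamples, and the matching lower bound applies to randomized learners (Appendix~\ref{apx:noise}).

\subsection*{Related Work}

\paragraph{Learning boxes with boxes.}
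\citet{chen94} learn one box with $O(d^2\log n)$ mistakes using one box, and \citet{auer93} proved a lower bound within a factor $\log d$ of this. \citet{chen99} learn two rectangles in the plane with $O(\log^2 n)$ mistakes using two rectangles. These works fix the hypothesis size to that of the target. We ask for the least size that gives the logarithmic rate, for arbitrary $k$ and $d$.

\paragraph{Unions of many boxes.}
In constant dimension, unions of boxes are learnable from counterexamples in polynomial time \citep{chen96,bshouty98,maass98}. The bounds on hypothesis size in these works grow with $\log n$. Membership queries remove this dependence, because they locate faces by binary search. With them, \citet{bshouty98} use $O(kd\log k)$ boxes; see also \citet{bshouty03} and \citet{markgraf21}. For constant $d$ we reach the same order of size from counterexamples alone.

\paragraph{Online learning with simple predictors.}
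\citet{hanneke21} show that a majority vote of $p$ concepts attains the optimal mistake bound up to a constant, where $p$ is proportional to the dual VC dimension. Here $p=O(d\log(2kd))$, and the majority is a union of at most $(2kp+1)^d$ boxes. This is the best earlier bound we know that is independent of $n$ and uses only counterexamples. We reduce it to $\min\{(d+1)k,S(k)\}$, at the cost of a larger constant in front of $\log n$. Following only nearly unanimous votes is a known principle \citep{balcazar02,bousquet20}. Our contribution is the number of boxes that it requires.

\paragraph{Lower bounds for DNF.}
For $n=2$, unions of boxes are DNF formulas. Restricting the hypotheses is then known to be costly in queries \citep{angluin90,hellerstein05} and in computation \citep{pitt88,alekhnovich08}. Those results need $d$ to grow. Our adversary follows the approximate fingerprint method of \citet{angluin90}, with a new construction that works for fixed $k$ and $d$.

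\paragraph{Grids and weights.}
Passing to the cells cut out by a few coordinates goes back to \citet{hanan66}. It is used for learning by \citet{bshouty98} and for building small policies by \citet{mansour22}. Our coordinates are quantiles of a distribution over boxes. Our polynomial-time learner uses the multiplicative updates of \citet{littlestone88} with the threshold and analysis of \citet{clarkson93} and \citet{bronnimann95}. It stores the weights implicitly, as in \citet{maass98}.

\section{Setup and Problem Formulation}

\subsection{Boxes}
Let $n\ge2$ and $[n]=\{1,\dots,n\}$. All intervals are intervals of integers, and $[u,v]$ is empty if $u>v$. The \emph{box} with \emph{endpoints} $\alpha,\beta\in[n]^d$ is
\[
\{x\in[n]^d:\ \alpha_i\le x_i\le\beta_i\text{ for all }i\in[d]\}.
\]
A box may be empty. When counting or weighting boxes we identify a box with its endpoints, so there are $n^{2d}$ boxes. A tuple of boxes \emph{covers} the points of its union.

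\subsection{Online Learning}
The \emph{target} is an unknown union $c$ of $k$ boxes. In each round the learner displays a \emph{hypothesis} $h$, a union of $b$ boxes. If $h\ne c$, an adversary returns a \emph{counterexample}, and the learner is charged one \emph{mistake}. The counterexample is either \emph{positive}, in $c\setminus h$, or \emph{negative}, in $h\setminus c$. This is learning from equivalence queries \citep{angluin88}. For deterministic learners it is equivalent to the mistake-bound model \citep{littlestone88}.

We write $M_{n,d}(k,b)$ for the least worst-case number of mistakes of a deterministic learner. Binary search on one endpoint shows that $M_{n,d}(k,b)\ge\lfloor\log_2 n\rfloor$ for every $b$. For $b\ge k$, any consistent learner shows that $M_{n,d}(k,b)\le n^d$.

\subsection{Complete Words}
A word over the alphabet $[k]$ is \emph{complete} if every permutation of $[k]$ appears in it as a subsequence, not necessarily contiguous. Examples are $121$ and $1231213$. Let $S(k)$ be the least length of a complete word. Then
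\begin{equation}\label{eq:S}
k(k+1)/2\ \le\ S(k)\ \le\ k^2 .
\end{equation}
For the upper bound, repeat $12\cdots k$ a total of $k$ times. For the lower bound, some letter first appears at position $k$ or later. What follows it contains all permutations of the other letters, so $S(k)\ge k+S(k-1)$.

Our proofs need only \eqref{eq:S}, but more is known. The first seven values are $1,3,7,12,19,28,39$ \citep{newey73}, and $S(k)\ge k^2-O(k^{7/4+\gamma})$ for every $\gamma>0$ \citep{kleitman76}.

\subsection{Problem Formulation and Main Theorem}
We want to find
\[
b^*(k,d)=\min\{b:\ M_{n,d}(k,b)=O(\log n)\text{ as }n\to\infty\},
\]
where the constant may depend on $k$ and $d$. In the next theorem all hidden constants are absolute.

\begin{theorem}[main theorem, formal]\label{thm:main}
Let $k,d,b\ge1$ and $n\ge2$.
\begin{enumerate}[(i)]
\item $M_{n,d}(k,S(k))\le 2^{2^{O(kd)}}\log n$ and $M_{n,d}(k,(d+1)k)\le(2kd)^{O(d^2)}\log n$. For fixed $k$ and $d$, both learners run in time polynomial in $\log n$.
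\item If $d\ge 2k$ and $b<S(k)$, then $M_{n,d}(k,b)\ge n^{g}/k-1$, where $g=\big\lceil\lfloor d/(2k)\rfloor/b\big\rceil\ge\max\{1,d/(4k^3)\}$.
\item If $d\ge2$, $r=\min\{k,\lfloor d/2\rfloor\}$ and $b<\lfloor k/r\rfloor S(r)$, then $M_{n,d}(k,b)\ge n/k-3$.
\end{enumerate}
Consequently $b^*(k,d)=S(k)$ for $d\ge2k$, and for all $k$ and $d$,
\[
\tfrac18\,k\min\{k,d\}\ \le\ b^*(k,d)\ \le\ k\min\{k,d+1\}.
\]
\end{theorem}

For constant $d$, an extra logarithmic factor in size makes the running time polynomial in $k$ as well.

\begin{theorem}\label{thm:efficient}
There is a deterministic learner for unions of $k$ boxes that uses at most $4kd\ln(24kd)+1$ boxes and makes at most $(24kd)^{2d+1}\ln n$ mistakes. For fixed $d$ it runs in time polynomial in $k$ and $\log n$.
\end{theorem}

\section{Gentle Start: The Case of $k=2$}\label{sec:gentle}

One family of targets in four dimensions explains where complete words come from. View a point $(u_1,v_1,u_2,v_2)\in[n]^4$ as a pair of intervals $I_1=[u_1,v_1]$ and $I_2=[u_2,v_2]$. For $t\in[n]$, let
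\[
c_t=\{u_1\le t\le v_1\}\cup\{u_2\le t\le v_2\}.
\]
This is a union of two boxes, and it contains the point exactly when $t\in I_1\cup I_2$. Suppose that the learner knows that the target is one of $c_1,\dots,c_n$.

\paragraph{Three boxes make progress.}
Assume that $7$ divides $n$, and cut $[n]$ into equal consecutive parts $P_1,\dots,P_7$. Following the word $121$, display
\[
h=\{P_2\subseteq I_1\}\cup\{P_4\subseteq I_2\}\cup\{P_6\subseteq I_1\}.
\]
Every point of $h$ lies in at least $n/7$ candidates. Now take a point that lies in more than $6n/7$ candidates, so that $I_1\cup I_2$ meets every part. If $I_2$ does not contain $P_4$, then it avoids $P_1\cup P_3$ or it avoids $P_5\cup P_7$. In the first case $I_1$ meets $P_1$ and $P_3$, and so contains $P_2$. In the second case $I_1$ contains $P_6$. The point is therefore in $h$. It follows that any counterexample removes at least a seventh of the candidates.

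\paragraph{Two boxes do not.}
If the hypothesis contains a point that lies in at most two candidates, the adversary returns it and gives away almost nothing. Otherwise, consider a box of the hypothesis and its point with the largest $u_1,u_2$ and the smallest $v_1,v_2$. One of the intervals of this point has two elements. Hence the box has a \emph{letter} $j$ and a \emph{time} $\tau$ such that $\{\tau,\tau+1\}\subseteq I_j$ for all its points.

If no box has the letter $2$, the hypothesis misses the point with $I_1=\emptyset$ and $I_2=[n]$. If the letters $1$ and $2$ occur at times $\tau_1\le\tau_2$, it misses the point with $I_2=[1,\tau_2]$ and $I_1=[\tau_2+1,n]$. The other cases are symmetric. These points lie in all candidates, so they teach the learner nothing. The second one exists because the word $12$ does not contain the permutation $21$.

\paragraph{Toward the general case.}
The positive argument used candidates that are arranged along a time axis. The remaining candidates of a real learner have $2kd$ parameters and no such order. The next section extracts a time axis from an arbitrary set of candidates.

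\section{Algorithm for Learning with Few Boxes}\label{sec:upper}

Section~\ref{sec:grid} reduces the domain to a bounded number of cells. Section~\ref{sec:exists} builds a small hypothesis on these cells, and Section~\ref{sec:alg} turns it into a learner.

\subsection{Votes, Cells and Rounding}\label{sec:grid}
Let $\mu$ be a distribution over $r$-tuples of boxes $(B_1,\dots,B_r)$. The \emph{vote} of a box $R$ is
\[
\vote(R)=\Pr_\mu[R\subseteq B_j\text{ for some }j].
\]
For a point $x$ we write $\vote(x)=\vote(\{x\})$, the probability that $x$ is covered.

A \emph{grid} is a partition of each axis into intervals. A \emph{cell} is a product of such intervals, one from each axis. A \emph{grid box} is a box that is a union of cells. The \emph{rounding} $\rd B$ of a box $B$ is the union of the cells contained in $B$. It is a grid box, possibly empty.

\begin{lemma}\label{lem:grid}
For every $\mu$ and $0<\delta\le1$ there is a grid with at most $L=3rd/\delta$ intervals on each axis such that:
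\begin{enumerate}[(a)]
\item $\vote(Q)\ge\vote(x)-\delta$ for every cell $Q$ and every $x\in Q$;
\item for every $0<\eps\le 1$, the probability under $\mu$ that some $\rd{B_j}$ has vote less than $\eps$ is at most $\eps L^{2d}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix an axis. Say that an endpoint on this axis \emph{cuts} the gap between $z$ and $z+1$ if it is an upper endpoint equal to $z$ or a lower endpoint equal to $z+1$. The \emph{mass} of a gap is the expected number of endpoints of $B_1,\dots,B_r$ that cut it. The total mass is at most $2r$.

Partition the axis from left to right into maximal intervals whose internal gaps have total mass at most $\delta/d$. Each interval except the last, together with the gap after it, has mass greater than $\delta/d$. So there are at most $2rd/\delta+1\le L$ intervals.

For (a), suppose that $x\in B_j$ and $Q\not\subseteq B_j$. On some axis an endpoint of $B_j$ then cuts an internal gap of the side of $Q$. The probability that this happens for some $j$ and some axis is at most $d\cdot\delta/d$.

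For (b), the empty box has vote $1$, and there are at most $L^{2d}$ nonempty grid boxes. A grid box $R$ equals some $\rd{B_j}$ with probability at most $\vote(R)$. Sum this over the grid boxes with vote less than $\eps$.
\end{proof}

\subsection{The Existence of a Small Hypothesis}\label{sec:exists}
Now let $\mu$ be a distribution over $k$-tuples. For an integer $m\ge1$, to be chosen below, set
\begin{equation}\label{eq:params}
\lambda=6kdm,\qquad \delta=\lambda^{-(d+1)},\qquad \eps=\lambda^{-(2d^2+4d+1)},
\end{equation}
and take the grid of Lemma~\ref{lem:grid}. A cell is \emph{required} if its vote is at least $1-2\delta$. A grid box is \emph{safe} if its vote is at least $\eps$. Our task is to cover the required cells by few safe boxes.

The first step produces $m$ tuples that fail on each required cell at most $d$ times. The number of failures does not depend on $m$, so we will be free to discard most of the tuples.

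\begin{lemma}\label{lem:sample}
There are safe grid boxes $R_{t,j}$, for $t\in[m]$ and $j\in[k]$, with the following property. For every required cell $Q$, all but at most $d$ values of $t$ satisfy $Q\subseteq R_{t,j}$ for some $j$.
\end{lemma}
\begin{proof}
Draw $m$ tuples independently from $\mu$, and let $R_{t,j}$ be the rounding of the $j$th box of the $t$th tuple. A cell lies in a box exactly when it lies in the rounding of that box. So one draw fails on a given required cell with probability at most $2\delta$. The probability that $d+1$ draws fail on some common required cell is at most
\[
L^d\,m^{d+1}(2\delta)^{d+1}=\Big(\frac{3kd}{\delta}\Big)^d(2m\delta)^{d+1}=2m\delta\lambda^d=\frac{2m}{\lambda}\le\frac13 .
\]
Also $L=3kd\lambda^{d+1}\le\lambda^{d+2}$. By Lemma~\ref{lem:grid}(b), some $R_{t,j}$ is unsafe with probability at most $m\eps L^{2d}\le m/\lambda\le1/6$. With positive probability neither event occurs.
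\end{proof}

The second step extends the argument for the word $121$ to all complete words.

\begin{lemma}\label{lem:word}
Let $w_1\cdots w_S$ be a complete word over $[k]$, and let $\ell=(S+1)(d+1)+S$. Divide $[\ell]$, from left to right, as
\[
G_0,\ t_1,\ G_1,\ t_2,\ \dots,\ t_S,\ G_S ,
\]
where each $t_s$ is one position and each $G_s$ is a block of $d+1$ positions. If $I_1,\dots,I_k$ are intervals that together contain all but at most $d$ positions of $[\ell]$, then $t_s\in I_{w_s}$ for some $s$.
\end{lemma}
\begin{proof}
Suppose that $t_s\notin I_{w_s}$ for all $s$. We construct distinct letters $j_1,\dots,j_k$ and indices $0=s_0<s_1<\dots<s_k$ with two properties. First, $s_p$ is the first occurrence of $j_p$ in $w$ after $s_{p-1}$. Second, $I_{j_p}$ lies entirely to the left of $t_{s_p}$.

Assume that $p\le k$ and that $p-1$ letters have been chosen. The block $G_{s_{p-1}}$ has $d+1$ positions, so it meets some interval $I_{j_p}$. The letter $j_p$ is new, because the intervals of the earlier letters end before this block. The sequence $j_1\cdots j_p$ extends to a permutation, so it is a subsequence of $w$. Since $s_1,\dots,s_{p-1}$ is the leftmost embedding of $j_1\cdots j_{p-1}$, the letter $j_p$ occurs after $s_{p-1}$. Let $s_p$ be its first such occurrence. The interval $I_{j_p}$ contains a position to the left of $t_{s_p}$ and does not contain $t_{s_p}$. This gives the second property.

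In the end all $k$ intervals lie to the left of $t_{s_k}$. They miss the $d+1$ positions of $G_{s_k}$, a contradiction.
\end{proof}

To combine the two steps we use the theorem of \citet{erdos35}: every sequence of $N^2$ real numbers has a nondecreasing or nonincreasing subsequence of length $N$.

\begin{lemma}\label{lem:cover}
Let either $b=(d+1)k$ and $m=d+1$, or $b=S(k)$ and $m=\ell^{\,2^{2kd}}$ with $\ell=(b+1)(d+1)+b$. For every $\mu$ there is a union $h$ of $b$ safe grid boxes that contains all required cells. Every such $h$ satisfies
\begin{equation}\label{eq:sandwich}
\vote(x)\ge\eps\quad\text{for }x\in h,\qquad\qquad \vote(x)<1-\eps\quad\text{for }x\notin h .
\end{equation}
\end{lemma}
\begin{proof}
Take the boxes of Lemma~\ref{lem:sample}. In the first case let $h$ be the union of all of them.

In the second case, each of the $m$ tuples has $2kd$ endpoints. Apply the Erd\H{o}s--Szekeres theorem to each endpoint in turn. This leaves $\ell$ tuples along which all endpoints are monotone. Renumber them by $t\in[\ell]$. Choose a complete word $w$ of length $b$, take the positions $t_s$ from Lemma~\ref{lem:word}, and put
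\[
h=\bigcup_{s=1}^{b}R_{t_s,w_s}.
\]
Fix a required cell $Q$ and let $I_j=\{t\in[\ell]:Q\subseteq R_{t,j}\}$. The containment consists of $2d$ comparisons of an endpoint with a constant. By monotonicity each comparison holds on a prefix or a suffix of $[\ell]$, so $I_j$ is an interval. By Lemma~\ref{lem:sample} these intervals miss at most $d$ positions. Lemma~\ref{lem:word} now gives $Q\subseteq h$.

It remains to check \eqref{eq:sandwich}. A point of $h$ lies in a safe box, so its vote is at least $\eps$. A point $x\notin h$ lies in a cell $Q$ that is not required. By Lemma~\ref{lem:grid}(a), $\vote(x)\le\vote(Q)+\delta<1-\delta\le1-\eps$.
\end{proof}

\subsection{The Algorithm}\label{sec:alg}
The learner for Theorem~\ref{thm:main} keeps the set $V$ of all $k$-tuples that agree with the counterexamples so far. It displays the hypothesis of Lemma~\ref{lem:cover} for the uniform distribution on $V$.

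The learner for Theorem~\ref{thm:efficient} keeps weights on single boxes, which avoids enumerating $k$-tuples. It greedily covers all points with vote at least $1/(2k)$ by safe boxes. Both learners are listed in Appendix~\ref{apx:algorithms}.

\paragraph{Analysis.}
By \eqref{eq:sandwich}, every counterexample to the first learner removes at least an $\eps$ fraction of $V$, and $\eps$ does not depend on $n$. For the second learner, a negative counterexample removes a fixed fraction of the weight. A positive one doubles the weight of a target box and increases the total weight only slightly. The calculations and the running times are in Appendix~\ref{apx:analysis}.

\section{The Lower Bound}\label{sec:lower}

We extend the family of Section~\ref{sec:gentle} to $k$ boxes. We also let time have $a$ dimensions, which raises the exponent of $n$. Assume that $2ka\le d$. Group the first $2ka$ coordinates of a point $x$ into vectors $u_1,v_1,\dots,u_k,v_k\in[n]^a$, and define
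\[
I_j(x)=\prod_{i=1}^a[u_{j,i},v_{j,i}]\subseteq[n]^a,\qquad U(x)=\bigcup_{j=1}^kI_j(x).
\]
For $t\in[n]^a$, let
\[
c_t=\{x:t\in U(x)\}=\bigcup_{j=1}^k\{x:\ u_{j,i}\le t_i\le v_{j,i}\text{ for all }i\in[a]\}.
\]
Each $c_t$ is a union of $k$ boxes, and $U(x)$ lists the targets that contain $x$. The next lemma says that every small hypothesis has an uninformative counterexample.

\begin{lemma}\label{lem:hard}
Let $1\le g\le a$, $0\le b<S(k)$ and $b(g-1)<a$. Every union $h$ of $b$ boxes contains a point $x$ with $|U(x)|\le kn^{a-g}$, or misses a point $x$ with $U(x)=[n]^a$.
\end{lemma}
\begin{proof}
Assume that $|U(x)|>kn^{a-g}$ for all $x\in h$, and discard the empty boxes of $h$.

\emph{Step 1: a letter for each box.} For a box $B$ of $h$, let $x_B\in B$ have all its $u$-coordinates as large as possible and all its $v$-coordinates as small as possible. Then $I_j(x_B)\subseteq I_j(x)$ for all $j$ and all $x\in B$. By our assumption, there is a letter $j(B)$ for which the set $K_B=I_{j(B)}(x_B)$ has more than $n^{a-g}$ elements. Thus
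\begin{equation}\label{eq:core}
K_B\subseteq I_{j(B)}(x)\qquad\text{for all }x\in B.
\end{equation}

\emph{Step 2: a time for each box.} Since $|K_B|>n^{a-g}$, the set $K_B$ is nonempty and at most $g-1$ of its sides consist of a single element. As $b(g-1)<a$, there is a direction $i\in[a]$ in which every $K_B$ has a side with at least two elements. Choose $\tau_B\in[n-1]$ so that this side contains $\tau_B$ and $\tau_B+1$.

\emph{Step 3: a missing order.} Sort the boxes by $\tau_B$, breaking ties arbitrarily, and read their letters. The resulting word has length less than $S(k)$, so some permutation $\pi_1\cdots\pi_k$ is not a subsequence of it. Put $s_0=0$, and for $p=1,\dots,k$ put
\[
s_p=\min\big(\{\tau_B:\ j(B)=\pi_p,\ \tau_B>s_{p-1}\}\cup\{n\}\big).
\]
This sequence is nondecreasing. If $s_k<n$, then $s_1<\dots<s_k$ are the times of boxes with letters $\pi_1,\dots,\pi_k$, contrary to the choice of $\pi$. So $s_k=n$, and the intervals $J_{\pi_p}=[s_{p-1}+1,s_p]$, some of which may be empty, cover $[n]$.

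\emph{Step 4: a missed point.} Choose $x$ with $I_j(x)=\{t\in[n]^a:t_i\in J_j\}$ for every $j$. An empty $J_j$ is represented by $u_{j,i}=2$ and $v_{j,i}=1$. Then $U(x)=[n]^a$. Suppose that $x$ lies in a box $B$ of $h$, and let $j(B)=\pi_p$. By \eqref{eq:core}, both $\tau_B$ and $\tau_B+1$ lie in $J_{\pi_p}$. Hence $s_{p-1}<\tau_B<s_p$, which contradicts the definition of $s_p$. So $x\notin h$.
\end{proof}

An adversary that answers with these points loses at most a $k/n^g$ fraction of its original targets in each round. For $d<2k$ it plays several smaller copies of this game side by side. Appendix~\ref{apx:analysis} gives the details.

\section{Conclusion and Open Problems}

An online learner that displays rule sets must use more rules than the target by a factor of order $\min\{k,d\}$, and this factor is enough. In dimension at least $2k$, the logarithmic mistake bound appears exactly at $S(k)$ rules.

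Three questions remain. For $d<2k$ we determine $b^*(k,d)$ only up to a constant. When $d$ is large and $k$ is much larger, our bounds are about $kd/2$ and $kd$; which constant is right? Next, our mistake bound at exactly $S(k)$ boxes has a doubly exponential constant, which comes from the Erd\H{o}s--Szekeres theorem. Can it be made singly exponential? Finally, can the logarithmic factor in the size bound of Theorem~\ref{thm:efficient} be removed while keeping polynomial time?

\begin{thebibliography}{99}

\bibitem[Alekhnovich et~al.(2008)]{alekhnovich08}
M.~Alekhnovich, M.~Braverman, V.~Feldman, A.~Klivans, and T.~Pitassi. The complexity of properly learning simple concept classes. \emph{J. Comput. Syst. Sci.}, 74(1), 2008.

\bibitem[Angluin(1988)]{angluin88}
D.~Angluin. Queries and concept learning. \emph{Machine Learning}, 2, 1988.

\bibitem[Angluin(1990)]{angluin90}
D.~Angluin. Negative results for equivalence queries. \emph{Machine Learning}, 5, 1990.

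\bibitem[Auer(1993)]{auer93}
P.~Auer. On-line learning of rectangles in noisy environments. In \emph{COLT}, 1993.

\bibitem[Balc\'azar et~al.(2002)]{balcazar02}
J.~L. Balc\'azar, J.~Castro, D.~Guijarro, and H.~U. Simon. The consistency dimension and distribution-dependent learning from queries. \emph{Theoret. Comput. Sci.}, 288(2), 2002.

\bibitem[Bousquet et~al.(2020)]{bousquet20}
O.~Bousquet, S.~Hanneke, S.~Moran, and N.~Zhivotovskiy. Proper learning, Helly number, and an optimal SVM bound. In \emph{COLT}, 2020.

\bibitem[Br\"onnimann and Goodrich(1995)]{bronnimann95}
H.~Br\"onnimann and M.~T. Goodrich. Almost optimal set covers in finite VC-dimension. \emph{Discrete Comput. Geom.}, 14, 1995.

\bibitem[Bshouty and Burroughs(2003)]{bshouty03}
N.~H. Bshouty and L.~Burroughs. On the proper learning of axis-parallel concepts. \emph{J. Mach. Learn. Res.}, 4, 2003.

\bibitem[Bshouty et~al.(1998)]{bshouty98}
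N.~H. Bshouty, P.~W. Goldberg, S.~A. Goldman, and H.~D. Mathias. Exact learning of discretized geometric concepts. \emph{SIAM J. Comput.}, 28(2), 1998.

\bibitem[Chen and Ameur(1999)]{chen99}
Z.~Chen and F.~Ameur. The learnability of unions of two rectangles in the two-dimensional discretized space. \emph{J. Comput. Syst. Sci.}, 59(1), 1999.

\bibitem[Chen and Homer(1996)]{chen96}
Z.~Chen and S.~Homer. The bounded injury priority method and the learnability of unions of rectangles. \emph{Ann. Pure Appl. Logic}, 77, 1996.

\bibitem[Chen and Maass(1994)]{chen94}
Z.~Chen and W.~Maass. On-line learning of rectangles and unions of rectangles. \emph{Machine Learning}, 17, 1994.

\bibitem[Clarkson(1993)]{clarkson93}
K.~L. Clarkson. Algorithms for polytope covering and approximation. In \emph{WADS}, 1993.

\bibitem[Erd\H{o}s and Szekeres(1935)]{erdos35}
P.~Erd\H{o}s and G.~Szekeres. A combinatorial problem in geometry. \emph{Compositio Math.}, 2, 1935.

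\bibitem[Hanan(1966)]{hanan66}
M.~Hanan. On Steiner's problem with rectilinear distance. \emph{SIAM J. Appl. Math.}, 14(2), 1966.

\bibitem[Hanneke et~al.(2021)]{hanneke21}
S.~Hanneke, R.~Livni, and S.~Moran. Online learning with simple predictors and a combinatorial characterization of minimax in 0/1 games. In \emph{COLT}, 2021.

\bibitem[Hellerstein and Raghavan(2005)]{hellerstein05}
L.~Hellerstein and V.~Raghavan. Exact learning of DNF formulas using DNF hypotheses. \emph{J. Comput. Syst. Sci.}, 70(4), 2005.

\bibitem[Kleitman and Kwiatkowski(1976)]{kleitman76}
D.~J. Kleitman and D.~J. Kwiatkowski. A lower bound on the length of a sequence containing all permutations as subsequences. \emph{J. Combin. Theory Ser. A}, 21, 1976.

\bibitem[Littlestone(1988)]{littlestone88}
N.~Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. \emph{Machine Learning}, 2, 1988.

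\bibitem[Littlestone and Warmuth(1994)]{littlestone94}
N.~Littlestone and M.~K. Warmuth. The weighted majority algorithm. \emph{Inform. and Comput.}, 108(2), 1994.

\bibitem[Maass and Tur\'an(1994)]{maass94}
W.~Maass and G.~Tur\'an. Algorithms and lower bounds for on-line learning of geometrical concepts. \emph{Machine Learning}, 14, 1994.

\bibitem[Maass and Warmuth(1998)]{maass98}
W.~Maass and M.~K. Warmuth. Efficient learning with virtual threshold gates. \emph{Inform. and Comput.}, 141(1), 1998.

\bibitem[Mansour et~al.(2022)]{mansour22}
Y.~Mansour, M.~Moshkovitz, and C.~Rudin. There is no accuracy-interpretability tradeoff in reinforcement learning for mazes. arXiv:2206.04266, 2022.

\bibitem[Markgraf et~al.(2021)]{markgraf21}
O.~Markgraf, D.~Stan, and A.~W. Lin. Learning union of integer hypercubes with queries. In \emph{CAV}, 2021.

\bibitem[Newey(1973)]{newey73}
M.~Newey. Notes on a problem involving permutations as subsequences. Technical report, Stanford University, 1973.

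\bibitem[Pitt and Valiant(1988)]{pitt88}
L.~Pitt and L.~G. Valiant. Computational limitations on learning from examples. \emph{J. ACM}, 35(4), 1988.

\end{thebibliography}

\appendix

\section{Algorithms}\label{apx:algorithms}
The set $V$ and the weights below are stored implicitly, as the list of counterexamples received.

\begin{algorithm}[H]
\caption{Learning with $b=S(k)$ or $b=(d+1)k$ Boxes}\label{alg:main}
\begin{algorithmic}[1]
\STATE take $m$ from Lemma~\ref{lem:cover} and $\delta,\eps$ from \eqref{eq:params}
\STATE $V\leftarrow$ all $k$-tuples of boxes
\LOOP
\STATE build the grid of Lemma~\ref{lem:grid} for the uniform distribution on $V$
\STATE by exhaustive search, find a union $h$ of $b$ safe grid boxes containing all required cells
\STATE display $h$, and stop if there is no counterexample
\STATE remove from $V$ the tuples that disagree with the counterexample
\ENDLOOP
\end{algorithmic}
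\end{algorithm}

\begin{algorithm}[H]
\caption{Learning in Polynomial Time}\label{alg:efficient}
\begin{algorithmic}[1]
\STATE $\delta\leftarrow1/(8k)$, \ $L\leftarrow24kd$, \ $\eps\leftarrow1/(8kL^{2d})$
\STATE give every box weight $1$
\LOOP
\STATE build the grid of Lemma~\ref{lem:grid} for the normalized weights, with $r=1$
\STATE $h\leftarrow\emptyset$, \ $\mathcal Q\leftarrow$ the cells with vote at least $3/(8k)$
\WHILE{$\mathcal Q\ne\emptyset$}
\STATE among the grid boxes with vote at least $\eps$, choose one containing the most cells of $\mathcal Q$
\STATE add it to $h$ and remove its cells from $\mathcal Q$
\ENDWHILE
\STATE display $h$, and stop if there is no counterexample
\IF{the counterexample $x$ is positive}
\STATE double the weight of every box containing $x$
\ELSE
\STATE set the weight of every box containing $x$ to $0$
\ENDIF
\ENDLOOP
\end{algorithmic}
\end{algorithm}

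\section{Analysis}\label{apx:analysis}

We first show how to compute with the implicit weights. The claim is used with $r=k$ for Algorithm~\ref{alg:main}, where the weights are $0$ or $1$, and with $r=1$ for Algorithm~\ref{alg:efficient}.

\begin{claim}\label{clm:count}
Fix $r$ and $d$. After $T$ counterexamples, the vote of a given box can be computed in time polynomial in $T$ and $\log n$. The grid of Lemma~\ref{lem:grid} can be computed in time polynomial in $T$, $L$ and $\log n$.
\end{claim}
\begin{proof}
The weight of a tuple is determined by comparing its $2rd$ endpoints with the coordinates of the counterexamples. Whether one of its boxes contains a given nonempty box $R$ is determined by comparisons with the endpoints of $R$. These values split each axis into $O(T+1)$ intervals on which all the comparisons are constant. Choosing an interval for each endpoint splits the tuples into $O(T+1)^{2rd}$ classes. The size of a class is a product of interval lengths, and its tuples share one integer weight of at most $2^T$. Summing over the classes gives $\vote(R)$.

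The same summation gives the probability that a given endpoint lies in a given range, and hence the mass of any range of gaps. Each interval of the grid is then found by binary search.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Part (i).} Run Algorithm~\ref{alg:main}. Its search succeeds by Lemma~\ref{lem:cover}. By \eqref{eq:sandwich}, a counterexample of either sign removes at least an $\eps$ fraction of $V$. Initially $|V|=n^{2kd}$, and a tuple that represents the target is never removed. After $T$ mistakes we have $1\le n^{2kd}e^{-\eps T}$, so
\[
T\le\frac{2kd\ln n}{\eps}=2kd\,(6kdm)^{2d^2+4d+1}\ln n .
\]
For $m=d+1$ this is $(2kd)^{O(d^2)}\log n$. For $m=\ell^{\,2^{2kd}}$, where $\ell\le(k^2+1)(d+2)$, it is $2^{2^{O(kd)}}\log n$. For fixed $k$ and $d$ the grid has a bounded number of cells, so the search needs a bounded number of votes and examines a bounded number of hypotheses. Claim~\ref{clm:count} gives the running time.

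\emph{Part (ii).} Let $a=\lfloor d/(2k)\rfloor$ and $g=\lceil a/b\rceil$. Then $1\le g\le a$ and $b(g-1)<a$. Since $a\ge d/(4k)$ and $b\le k^2$, we also have $g\ge d/(4k^3)$.

The adversary answers each hypothesis with a point $x$ from Lemma~\ref{lem:hard}. A point of the first kind is returned as negative. This is correct for $c_t$ unless $t\in U(x)$. A point of the second kind is returned as positive, which is correct for every $c_t$. So each answer is incorrect for at most $kn^{a-g}$ of the $n^a$ values of $t$. If $T<n^g/k$, the first $T$ answers are all correct for some target. This forces $\lceil n^g/k\rceil-1$ mistakes.

\emph{Part (iii).} Let $q=\lfloor k/r\rfloor$ and $n'=\lfloor n/q\rfloor-1$. If $n'<2$, then $n<3k$ and there is nothing to prove. Otherwise place $q$ translates of $[n']^d$ in $[n]^d$ along the first axis, leaving one unused value of the first coordinate between neighbors. In each translate set up the targets of Section~\ref{sec:lower} with $r$ boxes and $a=g=1$. The overall target is the union of one target from each translate, and it has $qr\le k$ boxes.

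If the hypothesis contains a point outside all translates, the adversary returns it as negative. This is correct for every target. Otherwise each nonempty box of the hypothesis lies inside one translate. Since $b<qS(r)$, some translate holds fewer than $S(r)$ boxes, and the adversary applies Lemma~\ref{lem:hard} there. Each answer excludes at most $r$ of the $n'$ targets of one translate. So any $T<n'/r$ answers leave a target in every translate. The number of mistakes is at least $n'/r-1\ge n/(qr)-3\ge n/k-3$.

\emph{The consequences.} Parts (i) and (ii) give $b^*(k,d)=S(k)$ for $d\ge2k$. Part (i) and \eqref{eq:S} give the general upper bound. For $d\ge2$, we have $\lfloor k/r\rfloor\ge k/(2r)$ and $r+1\ge\min\{k,d\}/2$. Hence part (iii) and \eqref{eq:S} give
\[
b^*(k,d)\ge\Big\lfloor\frac kr\Big\rfloor\frac{r(r+1)}2\ge\frac{k(r+1)}4\ge\frac{k\min\{k,d\}}8 .
\]
For $d=1$, a target made of $k$ nonadjacent points cannot be written with fewer than $k$ boxes, so $b^*(k,1)\ge k$.
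\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:efficient}]
Run Algorithm~\ref{alg:efficient}. Its value of $L$ equals $3d/\delta$, as in Lemma~\ref{lem:grid}. The $k$ boxes of the target contain no negative counterexample, so their weights stay positive and the normalized weights are well defined.

\emph{Size.} Draw a box $B$ according to the weights. By Lemma~\ref{lem:grid}(b), its rounding has vote less than $\eps$ with probability at most $1/(8k)$. So, for each $Q\in\mathcal Q$, with probability at least $3/(8k)-1/(8k)=1/(4k)$ the box $\rd B$ both contains $Q$ and has vote at least $\eps$. By averaging, every greedy step removes at least a $1/(4k)$ fraction of $\mathcal Q$. Initially $|\mathcal Q|\le L^d$, so there are at most $4kd\ln L+1$ steps.

\emph{Mistakes.} A positive counterexample lies in a cell with vote less than $3/(8k)$. By Lemma~\ref{lem:grid}(a), its own vote is less than $1/(2k)$. The update therefore multiplies the total weight by at most $1+1/(2k)$. A negative counterexample has vote at least $\eps$, so the update multiplies the total weight by at most $1-\eps$.

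Consider the moment after $P$ positive and $N$ negative counterexamples. Some target box contains at least $P/k$ of the positive ones. Comparing its weight with the total weight gives
\[
2^{P/k}\le n^{2d}\exp\Big(\frac{P}{2k}-\eps N\Big).
\]
Thus $(\ln2-\frac12)P/k+\eps N\le2d\ln n$. Since $(\ln2-\frac12)/k\ge1/(8k)\ge\eps$,
\[
P+N\le\frac{2d\ln n}{\eps}=16kd\,(24kd)^{2d}\ln n\le(24kd)^{2d+1}\ln n .
\]

\emph{Time.} For fixed $d$, the numbers of rounds, cells and grid boxes are polynomial in $k$ and $\log n$. Claim~\ref{clm:count} with $r=1$ computes the grid and all the votes in polynomial time.
\end{proof}

\section{Noise and Randomization}\label{apx:noise}

Call a counterexample \emph{false} if the hypothesis in fact agrees with the target on it. False counterexamples do not increase the number of boxes that our learner needs.

\begin{claim}
Let $b$ and $\eps$ be as in Lemma~\ref{lem:cover}. There is a learner with $b$ boxes that receives at most $(2/\eps)(2kd\ln n+F\ln2)$ counterexamples whenever at most $F$ of them are false.
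\end{claim}
\begin{proof}
As in \citet{littlestone94}, start with weight $1$ on every $k$-tuple, and halve the weight of a tuple whenever it disagrees with a counterexample. Display the hypothesis of Lemma~\ref{lem:cover} for the normalized weights. By \eqref{eq:sandwich}, each round multiplies the total weight by at most $1-\eps/2$. The target keeps weight at least $2^{-F}$. After $T$ rounds, $2^{-F}\le n^{2kd}e^{-\eps T/2}$.
\end{proof}

Random choices do not lower the threshold. Here it matters that the adversary sees the displayed hypothesis before it answers.

\begin{claim}
Under the assumptions of Theorem~\ref{thm:main}(ii), for every randomized learner there are a target and an adversary that force $\lfloor n^g/(2k)\rfloor$ mistakes with probability at least $1/2$.
\end{claim}
\begin{proof}
For each hypothesis $h$ fix a point $x_h$ given by Lemma~\ref{lem:hard}. Draw $t$ uniformly from $[n]^a$. The adversary returns $x_h$ if it is a counterexample for $c_t$, and otherwise answers in any valid way.

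Fix the random bits of the learner, and consider the run in which every hypothesis $h$ is answered by $x_h$. This run does not depend on $t$, and each of its answers is incorrect for at most a $k/n^g$ fraction of the values of $t$. So for at least half of these values, the real run agrees with it for $\lfloor n^g/(2k)\rfloor$ rounds. Averaging over the random bits and then fixing the best $t$ proves the claim.
\end{proof}

\end{document}
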